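# A Counting Proof of the Consistency of Grid-based Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

GridCART is a greedy decision tree whose cuts lie on a grid. Zheng et al. proved that its excess error is $\mathcal O(n^{-1/(d+2)})$ for a Lipschitz conditional probability and a smooth product feature distribution. Their proof combines a potential function, a quantitative bound on the purity gain, an Influence inequality, and the error of a density estimator. This paper gives a proof that uses none of these. A path in the tree can use each grid cut only once, so at depth $d/h$, where $h$ is the grid size, the tree has the same training error as the histogram classifier. One variance calculation then gives the rate. The proof needs no assumption on the feature distribution, and it also yields the consistency theorems for GridForest and GridGBDT.

**Keywords** Decision tree · Consistency · Histogram classifier · Random forest · Gradient boosting

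## 1 Introduction

Decision trees such as CART (Breiman et al., 1984) are grown by repeatedly choosing the cut with the largest purity gain. Their consistency is hard to study because the cuts depend on the labels, and because every available cut may have zero gain while the error is still large.

Zheng et al. (2023, 2026) addressed this difficulty with GridCART, which fits a histogram classifier of grid size $h$ by a depth-$K$ tree with an Influence-based gain. Their main theorem (Zheng et al., 2026, Theorem 8) states that

$$\mathbb E[R(T_K)]-R^\star\le \mathcal O\left(\frac1{Kh^3}+h+\sqrt{\frac1{nh^d}}\right).\tag{1}$$

Theorems 14 and 19 of that article extend (1) to random forests and boosting. All three proofs measure the progress made by each greedy split.

We observe that this progress need not be measured. The grid has fewer than $d/h$ cuts, and no path can use one of them twice, so the tree has finished fitting the data by depth $d/h$. At smaller depths, the first term of (1) exceeds $1/d$, and there is nothing to prove. This observation leads to three results.

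1. We give an elementary proof of (1) with explicit constants. It holds for every feature distribution and reduces the depth needed for the rate $n^{-1/(d+2)}$ from order $n^{4/(d+2)}$ to order $n^{1/(d+2)}$.
2. We derive the GridForest theorem from the same count. The proof covers bootstrap sampling as well as the subsampling variant analyzed previously.
3. We derive the GridGBDT theorem from an exact formula for the boosting iterates.

Sections 2 and 3 give the background and definitions. Section 4 states three lemmas, and Section 5 deduces (1) from them. Section 6 treats ensembles, and Sections 7 and 8 give limitations and conclusions. The three lemmas are proved in Appendices A and B. No result of Zheng et al. is assumed.

## 2 Related Work

**Grid-based trees:** The only earlier proof of (1) that we know is that of Zheng et al. (2023), retained in Zheng et al. (2026). References to their numbered statements are to the latter article. We keep several of their ideas and prove each in the form needed here. Our Lemma 2 is a discrete version of their Proposition 3. The treatment of random features and majority voting follows their Lemmas 11 and 12. The geometric decay of boosting residuals appears in their Lemmas 17 and 18 and is familiar from $L_2$-boosting (Bühlmann & Yu, 2003).

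**Consistency of partitioning rules:** Our Lemma 1 is the classical histogram argument (Devroye et al., 1996, Chapters 6 and 9), arranged to cover any classifier with nearly minimal training error. Its Cauchy–Schwarz step also appears in Appendix C of Zheng et al. Guarantees that do not depend on the splitting criterion have a long history; see Lugosi and Nobel (1996). Recently, Bettinger et al. (2026) obtained Lipschitz regression rates for trees with constraints on the shape and size of the leaves, and Bettinger and Portier (2026) did so for bootstrap forests. GridCART does not enforce those constraints.

**Influence-based tree learning:** Influence has been studied as a splitting criterion for Boolean functions (Fiat & Pechyony, 2004; Blanc et al., 2020; Soltani Moakhar et al., 2026). That literature compares greedy trees with optimal trees, which is a finer question than (1). Our count is the grid analogue of the folklore fact that a tree on $d$ Boolean variables never needs depth greater than $d$.

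## 3 Preliminaries

**Setting:** Let $D_n$ consist of $n$ i.i.d. copies of $(X,Y)\in[0,1]^d\times\{0,1\}$. Write $P$ for the law of $X$ and $\eta(x)=\Pr[Y=1\mid X=x]$. A classifier $f$ has error $R(f)=\Pr[f(X)\ne Y]$ and training error $\hat R(f)$. The Bayes error is $R^\star$. Constants in $\mathcal O(\cdot)$ may depend on $d$ and on the constant $L$ in our only assumption.

**Assumption 1** For all $x,x'\in[0,1]^d$, we have $|\eta(x)-\eta(x')|\le L\|x-x'\|_2$.

**Grid:** A grid is a set of $H$ cuts $(k,s)$ with $k\in[d]$ and $s\in(0,1)$. It divides the cube into $J$ cells. The regular grid of size $h=1/N$ has the cuts $s=h,\dots,1-h$ in every coordinate, so $H=d(N-1)$ and $J=h^{-d}$.

A cell is *occupied* if it contains a training point. Let $\hat\eta$ be the average label on each occupied cell and $1/2$ elsewhere. The histogram classifier is $g^{\rm hist}=\mathbb I\{\hat\eta>1/2\}$. Let $\hat p$ be the product of the $d$ marginal histograms. We use only two properties of $\hat p$, both true by construction: it is a product measure, and it gives positive mass to every occupied cell.

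**Tree:** Fix a target $g$ that is constant on cells and a strictly concave impurity function $G$. For a union of cells $A$, put
$$\Phi(A)=\hat p(A)\,G\big(\mathbb E_{\hat p}[g\mid A]\big),$$
with $\Phi(A)=0$ if $\hat p(A)=0$. A cut $(k,s)$ divides a node $t$ into $t_L=t\cap\{x^{(k)}<s\}$ and $t_R=t\setminus t_L$. It is *proper* if both children are nonempty. A *$k$-row* of $t$ is a maximal union of cells of $t$ that differ only in coordinate $k$. Written as a sum over rows, the Influence gain of Zheng et al. is

$$\Delta(t,k,s)=\sum_{k\text{-rows } r\text{ of }t}\big[\Phi(r)-\Phi(r\cap t_L)-\Phi(r\cap t_R)\big].\tag{2}$$

Their variance gain for regression is, up to normalization, the case $G(u)=-u^2$, because the second moments cancel.

At each of $K\ge1$ levels, the current leaves are split at grid cuts maximizing (2). We allow improper cuts and arbitrary measurable tie-breaking. The pseudocode and the proofs of Zheng et al. handle leaves differently, and our results hold for both conventions.

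- **(A)** As in their Algorithm 3, a *pure* node, whose training points all have the same label, is not split. A leaf predicts the majority label of its training points, or their average response in regression.
- **(B)** As in their Appendices D and I, purity is not tested. A leaf predicts the $\hat p$-majority value of $g$, or its $\hat p$-average in regression.

A leaf whose prediction is undefined receives an arbitrary constant. GridCART is the tree $T_K$ obtained with the regular grid and $g=g^{\rm hist}$.

## 4 Bounding the Error by Counting Cuts

### 4.1 Reduction to the Training Error

For a training sample $(X_i,Y_i)_{i\le a}$ and a cell $C$, define the signed vote

$$S_C=\frac1a\sum_{i=1}^a(2Y_i-1)\,\mathbb I\{X_i\in C\}.$$

Each summand has second moment $P(C)$, so $\operatorname{Var}S_C\le P(C)/a$ for an i.i.d. sample.

**Lemma 1** *Fix a grid with $J$ cells of diameter at most $\rho$. Suppose that each training pair has the law of $(X,Y)$ and that $\operatorname{Var}S_C\le vP(C)$ for every cell. Under Assumption 1, every data-dependent, possibly randomized classifier $f$ that is constant on cells satisfies*

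$$\mathbb E[R(f)]-R^\star\le\mathbb E\big[\hat R(f)-\hat R(g^{\rm hist})\big]+L\rho+\tfrac12\sqrt{vJ}.$$

Lemma 1 compares $f$ with the histogram classifier only at the training points. Hence unoccupied cells need no separate treatment, and $\hat p$ need not approximate $P$. The proof is in Appendix A.

### 4.2 Depth of the Tree

**Definition 1** *(Settled node)* A node is *settled* if $g$ is constant on its cells of positive $\hat p$-mass or, under convention (A), if it is pure.

Descendants of a settled node are settled. The next lemma is all that we need to know about Influence.

**Lemma 2** *Every unsettled node has a cut of positive gain, and every cut of positive gain is proper.*

Thus each level uses up one of the $H$ cuts along a path until that path reaches a settled node. This gives the first part of the following lemma.

**Lemma 3** *(i) If $K\ge H$, every leaf is settled. (ii) If $g=g^{\rm hist}$, then on any settled leaf the tree makes no more training errors than $g^{\rm hist}$.*

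Both lemmas are proved in Appendix B.

## 5 Consistency of GridCART

### 5.1 Consistency Rate

**Theorem 4** *(Consistency rate of GridCART) Under Assumption 1, for every feature distribution, all $n,K\ge1$, and all $h=1/N$,*

$$\mathbb E[R(T_K)]-R^\star\le\mathbb I\{K<d(N-1)\}+L\sqrt d\,h+\frac12\sqrt{\frac1{nh^d}}.$$

*In particular, (1) holds. For $h=\Theta(n^{-1/(d+2)})$ and any $K\ge d/h$, the excess error is $\mathcal O(n^{-1/(d+2)})$.*

*Proof* If $K<d(N-1)$, the right side is at least one. Otherwise, Lemma 3 gives $\hat R(T_K)\le\hat R(g^{\rm hist})$, and we apply Lemma 1 with $\rho=\sqrt d\,h$, $J=h^{-d}$, and $v=1/n$. The bound (1) follows for every $K$ because

$$\mathbb I\{K<d(N-1)\}\le\frac d{Kh}\le\frac d{Kh^3}.\qquad\square$$

The factor $d$ in the last bound is also present in the original proof, at the end of its Appendix D.

### 5.2 Discussions

**Comparison of the proofs:** Zheng et al. lower bound a one-dimensional gain, lift this bound to $d$ dimensions, and solve a recursion for a potential. They then convert the potential into an error by an Influence inequality and pass from $\hat p$ to $P$ through a density estimation bound. The count replaces the first four steps, and working with the training error removes the fifth. That last step is where smoothness and independence of the features were needed.

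The count also sharpens their tree-fitting bound $\mathcal O(N^3/K)$. Under convention (B), the fitting error under $\hat p$ is exactly zero once $K\ge d(N-1)$.

**Role of the splitting criterion:** Under convention (A), Theorem 4 holds for any rule that makes a proper grid cut in every impure node with more than one cell. After $H$ levels, each leaf is pure or a single cell, and hence settled. One example is ordinary Gini splitting restricted to proper grid cuts and continued through zero gains.

## 6 Applications to Ensemble Learning

### 6.1 GridForest

GridForest takes the majority vote of $M$ trees, each randomized in three ways.

1. Its training sample consists of $a$ observations drawn from $D_n$ without replacement, or of $n$ observations drawn with replacement (the bootstrap).
2. Its cuts in coordinate $k$ are those points $\delta_k+jh$, $0\le j<N$, that lie in $(0,1)$. The shifts $\delta_k\in[0,\delta_{\max}]$ are independent of the sample.
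3. At each node, (2) is maximized over a fresh uniformly random set of $m$ coordinates. A new set is drawn at every level, including after an improper cut.

An unsettled node now receives a proper cut with probability at least $m/d$, so the count can be carried out in expectation.

**Theorem 5** *(Consistency rate of GridForest) Let $v=1/a$ for subsampling and $v=2/n$ for the bootstrap. Under Assumption 1, the forest $f$ satisfies*

$$\mathbb E[R(f)]-R^\star\le\frac dm\cdot\frac{2d}{Kh}+2L\sqrt d\,\max\{h,\delta_{\max}\}+\sqrt{\frac{v(1+h)^d}{h^d}}.$$

The proof is in Appendix C. Since $h\le1$, the subsampling case implies the bound of Theorem 14 of Zheng et al.,
$$\mathcal O\left(\frac dm\frac1{Kh^3}+h+\sqrt{\frac1{ah^d}}+d\delta_{\max}\right).$$
For $h=\Theta(n^{-1/(d+2)})$, $\delta_{\max}=\mathcal O(h)$, and $v=\mathcal O(1/n)$, depth $K=\Omega((d/m)n^{2/(d+2)})$ gives the rate $\mathcal O(n^{-1/(d+2)})$.

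### 6.2 GridGBDT

Theorem 19 of Zheng et al. concerns square-loss boosting on the regular grid with shrinkage $\nu\in(0,1)$. Let $F_0$ be the average label. At round $j$, the target $g_j$ on an occupied cell is the average of the residuals $Y_i-F_{j-1}(X_i)$ in that cell. Its value on each unoccupied cell is arbitrary. A depth-$K$ regression tree $T^{(j)}$ is grown for $g_j$, and

$$F_j=\operatorname{clip}_{[0,1]}\big(F_{j-1}+\nu T^{(j)}\big).$$

The output is $\hat f_M=\mathbb I\{F_M>1/2\}$. Under convention (A), leaves average the residuals, and purity may refer either to the residuals or to the original labels.

**Theorem 6** *(Consistency rate of GridGBDT) Under Assumption 1,*

$$\mathbb E[R(\hat f_M)]-R^\star\le\mathbb I\{K<d(N-1)\}+2(1-\nu)^M+L\sqrt d\,h+\frac12\sqrt{\frac1{nh^d}}.$$

The proof is in Appendix D. The indicator is at most $\sqrt{d/(Kh^3)}$, so we recover the bound of their Theorem 19,
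$$\mathcal O\left(\sqrt{\frac1{Kh^3}}+(1-\nu)^M+h+\sqrt{\frac1{nh^d}}\right).$$
For $h=\Theta(n^{-1/(d+2)})$, the rate $\mathcal O(n^{-1/(d+2)})$ holds once $M\ge\nu^{-1}\log n$ and $K\ge d/h$. The earlier depth requirement was $\Omega(n^{5/(d+2)})$.

## 7 Limitations

The count allows as many as $h^{-d}$ nonempty leaves and does not explain why Influence may produce small trees in practice. We have not revisited the margin, multiclass, or regression extensions of Zheng et al. As in their proofs, boosting uses one common grid, and we do not combine the stopping rule of (A) with the leaf values of (B).

## 8 Conclusions

The consistency rate of GridCART follows from two facts. A path runs out of grid cuts within $d/h$ levels, and a classifier that is constant on cells inherits the histogram rate once it matches the histogram's training error. The same facts give the rates of GridForest and GridGBDT, in each case for an arbitrary feature distribution.

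## Appendix A: Proof of Lemma 1

Let $\sigma_C\in\{-1,1\}$ be the value of $2f-1$ on $C$, and put

$$\mu_C=\mathbb E S_C=\int_C(2\eta-1)\,dP,\qquad \lambda_C=\int_C|2\eta-1|\,dP.$$

Expressing each error as a correlation with $2Y-1$ gives

$$1-2R(f)=\sum_C\sigma_C\mu_C,\qquad 1-2R^\star=\sum_C\lambda_C,$$
$$1-2\hat R(f)=\sum_C\sigma_CS_C,\qquad 1-2\hat R(g^{\rm hist})=\sum_C|S_C|.$$

Therefore

$$R(f)-R^\star=\hat R(f)-\hat R(g^{\rm hist})+\frac12\sum_C\big(\lambda_C-|S_C|\big)+\frac12\sum_C\sigma_C(S_C-\mu_C).\tag{3}$$

For the first sum, use $\mathbb E|S_C|\ge|\mu_C|$. If $2\eta-1$ does not change sign on $C$, then $\lambda_C=|\mu_C|$. If it does, Assumption 1 gives $|2\eta-1|\le2L\rho$ throughout $C$. In both cases $\lambda_C-|\mu_C|\le2L\rho P(C)$, so the first sum has expectation at most $2L\rho$.

Since $|\sigma_C|=1$, the second sum has expectation at most

$$\sum_C\mathbb E|S_C-\mu_C|\le\sum_C\sqrt{vP(C)}\le\sqrt{vJ},$$

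by Cauchy–Schwarz. Taking expectations in (3) proves the lemma. $\square$

## Appendix B: Proofs of Lemma 2 and Lemma 3

### Proof of Lemma 2

Let $t$ be unsettled. Since $\hat p$ is a product measure, the positive-mass cells of $t$ form a Cartesian product, and we can move between them by changing one coordinate at a time. Hence $g$ is nonconstant on the positive-mass cells of some $k$-row $r$.

List the cells of $r$ in order as $C_1,C_2,\dots$, and let $\bar g=\mathbb E_{\hat p}[g\mid r]$. The numbers $b_i=\hat p(C_i)(g(C_i)-\bar g)$ sum to zero and are not all zero. Cut immediately after the first cell with $b_i\ne0$. The sums on the two sides are $b_i$ and $-b_i$, so both sides have positive mass and their means lie on opposite sides of $\bar g$. Strict concavity makes the term of $r$ in (2) positive, and concavity makes all other terms nonnegative.

Finally, if a cut leaves one child empty, every term of (2) is zero. $\square$

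### Proof of Lemma 3

(i) Suppose that a leaf is unsettled. Then it lies at depth $K$, and its $K$ ancestors are unsettled. By Lemma 2, each ancestor was split by a proper cut, and the leaf itself admits another proper cut. These $K+1$ cuts are distinct, because once a cut is made, all later nodes on the path lie on one side of it. Hence $K<H$.

(ii) Under (B), the tree equals $g^{\rm hist}$ on the positive-mass cells of the leaf, which contain all its training points. Under (A), a pure leaf makes no training errors. On any other settled leaf, $g^{\rm hist}$ gives all training points the same prediction, and no constant prediction makes fewer errors than the majority label. $\square$

## Appendix C: Proof of Theorem 5

Consider one tree $T$ and condition on its shifts. Its grid has $H\le d/h$ cuts and $J\le(1+1/h)^d$ cells, each of diameter at most $\rho=\sqrt d\max\{h,\delta_{\max}\}$.

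**Training error.** Condition also on the sample and fix a training point. Let $u_\ell$ be the probability that its node after $\ell$ levels is unsettled. This sequence is nonincreasing. Given the earlier levels, an unsettled node has a coordinate with positive gain by Lemma 2. That coordinate is drawn with probability $m/d$, and the chosen cut is then proper. A path has at most $H$ proper cuts, so

$$H\ge\frac md\sum_{\ell<K}u_\ell\ge\frac md\,Ku_K.$$

By Lemma 3(ii), $\hat R(T)-\hat R(g^{\rm hist})$ is at most the fraction of training points in unsettled leaves. Its expectation is therefore at most $d^2/(mKh)$.

**Variance.** A subsample drawn without replacement from $D_n$ is unconditionally i.i.d., so $v=1/a$ is admissible in Lemma 1. For the bootstrap, each pair still has the law of $(X,Y)$. Given $D_n$, the vote $S_C$ averages $n$ independent draws from the values $Z_i=(2Y_i-1)\mathbb I\{X_i\in C\}$ of the original sample. The law of total variance gives

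$$\operatorname{Var}S_C\le\operatorname{Var}\Big(\frac1n\sum_iZ_i\Big)+\frac1n\,\mathbb E\Big[\frac1n\sum_iZ_i^2\Big]\le\frac{2P(C)}n.$$

In either case, Lemma 1 yields
$$\mathbb E[R(T)]-R^\star\le \frac{d^2}{mKh}+L\rho+\frac12\sqrt{v(1+1/h)^d}.$$

**Voting.** Let $f^\star$ be a Bayes classifier. Every classifier $f$ has excess error $\int|2\eta-1|\,\mathbb I\{f\ne f^\star\}\,dP$. Wherever the forest disagrees with $f^\star$, at least half of its trees do too. Its excess error is thus at most twice the average excess error of the trees. $\square$

## Appendix D: Proof of Theorem 6

We may assume $K\ge d(N-1)$, so all leaves of all trees are settled by Lemma 3(i). Every $F_j$ is constant on cells. We claim that

$$\hat\eta-F_j=(1-\nu)^j(\hat\eta-F_0)\quad\text{on occupied cells}.\tag{4}$$

This is clear for $j=0$. If it holds for $j-1$, then on occupied cells
$$g_j=\hat\eta-F_{j-1}=(1-\nu)^{j-1}(\hat\eta-F_0).$$
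Under (B), each leaf predicts the common value of $g_j$ on its positive-mass cells. Under (A), $g_j$ is constant on the occupied cells of each leaf. For a leaf with equal labels this follows from the last display, and for any other settled leaf it is immediate. The average residual in the leaf equals that constant.

In both cases, $T^{(j)}=g_j$ on occupied cells. There we have $F_{j-1}+\nu T^{(j)}=(1-\nu)F_{j-1}+\nu\hat\eta\in[0,1]$, so clipping has no effect and (4) follows.

Suppose that $\hat f_M$ and $g^{\rm hist}$ disagree on a cell with $n_C>0$ training points. This costs $n_C|2\hat\eta-1|$ additional training errors. Since $1/2$ lies between $F_M$ and $\hat\eta$ on that cell, (4) gives $|2\hat\eta-1|\le2(1-\nu)^M$. Summing over cells yields
$$\hat R(\hat f_M)-\hat R(g^{\rm hist})\le2(1-\nu)^M,$$
and Lemma 1 finishes the proof. $\square$
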